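# The Diameter of a Corner Polyhedron

Claude

*Autonomous unpublished manuscript*

Gomory [5], [6] attached an integer polyhedron to a basis of the linear program

$$\text{maximize } cx,\qquad Ax=b,\qquad x\ge 0. \tag{1}$$

Here $A$ is an integer $m\times(m+n)$ matrix of rank $m$, and we suppose that $Ax=b$ has an integer solution, not necessarily nonnegative. Write $A=(B,N)$ with $B$ nonsingular, and let $t$ be the vector of nonbasic variables. The group $G=\mathbb Z^m/B\mathbb Z^m$ has order $D=|\det B|$. Let $g_1,\dots,g_n$ be the classes of the columns of $N$, and $g_0$ the class of $b$. An integer $t$ makes the basic variables integers exactly when

$$\sum_{i=1}^n g_it_i=g_0. \tag{2}$$

The convex hull $P''$ of the nonnegative integer solutions of (2) is now called the corner polyhedron.

The aim of [6] was to bring integer programs within reach of linear programming by supplying the faces of $P''$. Since pivots move along edges, one would like to know how far apart the vertices are once all the faces have been supplied. The *graph* of a polyhedron consists of its vertices and bounded edges, and the *diameter* is the greatest distance between two vertices in this graph. Both $D$ and the number of vertices of $P''$ can be exponential in the encoding length of (1), while $\log D$ is polynomial in it.

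We show that the diameter of $P''$ is bounded by a polynomial in $\log D$ alone. Thus the polynomial Hirsch conjecture, with encoding length in place of the number of facets, holds for every corner polyhedron. Theorem 2 gives a bound polynomial in the encoding length for mixed-integer corners with rational data. Theorem 3 carries the result to the integer hull of (1), for all $b$ outside a fixed neighborhood of finitely many hyperplanes. Logarithms are to base 2 unless marked, and $C$ denotes an absolute constant.

**THEOREM 1.** *Let (2) be a solvable equation in an abelian group of order $D\ge2$, and put $\nu=\min(n,\log D)$. Then*

$$\operatorname{diam}P''\le C\nu^4\log D\le C\log^5D .$$

*For every $n\ge2$ there are equations (2), with $D$ arbitrarily large, for which $\operatorname{diam}P''\ge\log_3D-2$. So for each fixed $n\ge 2$ the order $\log D$ is best possible.*

Some comments will place this result and explain its proof.

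*First.* Earlier work has mainly counted the vertices and edges of $P''$. Shevchenko's method [14] gives at most $(1+\log D)^{n-1}$ vertices, and for fixed $n$ this order is attained [16]. Edges are counted in [4]. The closest result on distances is Shlyk's theorem [15] that the master polyhedron, in which every nonzero group element is a column, has diameter at most 2. His paths use $g_0$ itself as a column, so they are not available in a general $P''$.

*Second.* The general diameter bounds do not give a polynomial in $\log D$. That of Kalai and Kleitman [8] depends on the number of facets. That of Bonifas et al. [3] depends polynomially on the subdeterminants of the facet matrix. That of Naddef [11] and of Kleinschmidt and Onn [10], for lattice polytopes, is proportional to the range of the coordinates, which here can be $D-1$.

*Third.* The faces of $P''$ are as complicated as arbitrary bounded integer hulls. Suppose that the feasible set of (1) is bounded and contains an integer point. Some integer combination of the equations reads $ax=\beta$ with $a>0$. Replace the equations by congruences modulo an integer $M$ that exceeds $\beta$ and exceeds $\|Ax-b\|_\infty$ throughout $\{x\ge0: ax=\beta\}$. The integer hull of (1) is then the face $ax=\beta$ of a corner polyhedron, and $\log D=m\log M$ can be taken polynomial in the encoding length. Our paths may leave such a face, and we claim no bound for the diameter of the face itself.

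*Fourth.* We prove that short paths exist. We do not claim that they can be found in polynomial time, or that they are monotone for a given objective. For lattice polytopes, Black [2] has shown that monotone paths may have to be far longer than unrestricted ones.

*Fifth.* The proof eliminates one variable at a time, which amounts to passing from $G$ to a factor group. We first find short paths between vertices whose coordinates have comparable sizes. With these we walk to a vertex that survives the elimination of the last variable, and then continue in the projected polyhedron. Every edge used in a projection must afterwards be lifted back. One lifting can break an edge into about $\log D$ pieces, which suggests a total of $(\log D)^n$. The main point is that these losses add and do not multiply.

It is convenient to treat integer and continuous variables together. Let $H$ be a nonzero integer matrix with $n$ columns, $b'$ an integer vector, and $q$ a positive integer. Let $X$, assumed nonempty, be the set of *real* solutions of

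$$Ht\equiv b'\pmod q,\qquad t\ge0, \tag{3}$$

and let $Q=\operatorname{conv}X$. The congruence means that each component of $Ht-b'$ is an integer multiple of $q$. With $q=D$, a row of $DB^{-1}N$ expresses the integrality of a basic variable, and the row $De_j$ that of $t_j$. So (3) includes (2), and it includes the corners in which only some variables must be integers. We call (2) the *pure case*.

The set $X$ consists of the nonnegative points in a coset of the group $\Gamma=\{z:Hz\equiv0\pmod q\}$. This group contains $q\mathbb Z^n$. It is the sum of $W=\ker H$ and a finitely generated group of rational vectors. The set $X_0=X\cap[0,q]^n$ is a finite union of polytopes, and $X=X_0+q\mathbb Z^n_+$. Hence $Q=\operatorname{conv}X_0+\mathbb R^n_+$ is a polyhedron.

For $1\le k\le n$, let $X_k,Q_k,\Gamma_k,W_k$ be the projections on the first $k$ coordinates. The omitted coordinates can always be made nonnegative by adding multiples of $q$. So $X_k$ consists of all the nonnegative points in a coset of $\Gamma_k$, and $Q_k=\operatorname{conv}X_k$. A vertex $u$ of $Q_k$ is not the midpoint of two other points of $X_k$, which gives Gomory's irreducibility property [7]:

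$$z\in\Gamma_k\ \text{ and }\ |z_i|\le u_i\text{ for all }i\quad\Longrightarrow\quad z=0. \tag{4}$$

In particular all $u_i<q$. In the pure case, (4) shows that for a vertex $u$ of $P''$ the sums $\sum g_is_i$, with $s$ an integer vector and $0\le s\le u$, are distinct. Therefore, as in [7],

$$\prod_i(1+u_i)\le D. \tag{5}$$

By rationality, $\Gamma_k/W_k$ is discrete. So a bounded edge of $Q_k$ is of one of two kinds. If it is parallel to $W_k$, we call it *continuous*. Otherwise it carries $a+1$ equally spaced points of $X_k$, its ends included, and we call it *discrete of length $a$*. In the pure case every bounded edge is discrete.

The points of $Q_k$ above a vertex of $Q_{k-1}$ form a ray. Its endpoint is a vertex of $Q_k$, which we call the *lift* of the given vertex. The points above a bounded edge form a two-dimensional face. The bounded edges of this face form a chain joining the lifts of the two ends, and this chain is the *lift* of the edge. By repetition, every path in $Q_k$ lifts to a path in $Q$.

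We shall use two standard facts about a polyhedron with a vertex. Its graph is connected. And if a linear function is bounded below on it, then from any vertex there is a strictly decreasing path to the minimizing face.

The first lemma supplies linear functions with integer increments. It is a transference inequality of the kind studied in [1]. The use of a lowest eigenfunction as a test function is an idea of Yudin [17]. The norm $\|\cdot\|$ is Euclidean.

**LEMMA 1.** *Let $\Lambda$ be a lattice of rank $d$ in $\mathbb R^d$ with no nonzero point in $(-1,1)^d$. For every $w\in\mathbb R^d$ there is a $y$ in the dual lattice $\Lambda^*$ with $\|y-w\|\le\sqrt d/2$.*

*Proof.* The translates of $K=(-\frac12,\frac12)^d$ by $\Lambda$ are disjoint. So for any square-integrable $\psi$ vanishing outside $K$, Parseval's identity on $\mathbb R^d/\Lambda$ gives

$$\sum_{y\in\Lambda^*}|\hat\psi(y-w)|^2=\det\Lambda\int|\psi|^2,\qquad\text{where }\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi x}\,dx .$$

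Let $\varphi=\prod_j\cos\pi x_j$ on $K$, and $\varphi=0$ elsewhere. Since $\varphi$ vanishes on the boundary of $K$, the transform of $\partial_j\varphi$ is $2\pi i\xi_j\hat\varphi$. Also $\int(\partial_j\varphi)^2=\pi^2\int\varphi^2$. Applying the identity to $\varphi$ and to its $d$ derivatives, we obtain

$$\sum_y\|y-w\|^2\,|\hat\varphi(y-w)|^2=\frac d4\sum_y|\hat\varphi(y-w)|^2>0 .$$

Hence some $y$ has $\|y-w\|^2\le d/4$. ∎

We can now use the descent through faces of [10], [11], measuring each coordinate against that of a given vertex.

**LEMMA 2.** *Let $p$ be a vertex of $Q_k$ with support $S$, and let $F$ be the face of $Q_k$ on which the coordinates outside $S$ vanish. Any two vertices of $F$ satisfying $\sum_{i\in S}t_i/p_i\le R$ are joined by a path of at most $13k^{3/2}R$ edges, each discrete of length at most $3R$.*

*Proof.* We may suppose $d=|S|\ge1$. Work in $\mathbb R^S$, and rescale so that $p=(1,\dots,1)$. By (4), the group $\Lambda=\Gamma_k\cap\mathbb R^S$ has no nonzero point in $[-1,1]^d$. It contains a positive multiple of each unit vector, so it is a lattice of rank $d$. A function $yt$ with $y\in\Lambda^*$ changes by an integer along each bounded edge of $F$.

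Apply Lemma 1 with $w=\sqrt d\,(1,\dots,1)$. The resulting $y$ has $\frac12\sqrt d\le y_i\le\frac32\sqrt d$. Thus $yt\ge0$ on $F$, and $yt\le\frac32\sqrt d\,R$ at the two given vertices. From each of them a decreasing path of at most $\frac32\sqrt d\,R$ edges reaches the face $F'$ of $F$ that minimizes $yt$. These paths, and all of $F'$, lie in the simplex

$$T=\Big\{t\ge0:\ \sum t_i\le3R\Big\}.$$

If $F'$ is not a point, apply Lemma 1 to a vector $w$ of norm $\sqrt d$ parallel to $F'$. We get $y'\in\Lambda^*$ with $y'w>0$ and $\|y'\|\le\frac32\sqrt d$. The function $y't$ is not constant on $F'$. It varies there by less than $\frac{13}2\sqrt d\,R$, because points of $T$ are at most $3\sqrt2R$ apart. So each path can be continued in $F'$, by at most that many edges, to the proper face of $F'$ that minimizes $y't$.

After at most $d-1$ such steps the paths meet. Together they have at most $3\sqrt d\,R+13(d-1)\sqrt d\,R\le13d^{3/2}R$ edges. Each edge lies in $T$, and each nonzero vector of $\Lambda$ has a coordinate exceeding 1 in absolute value. So each edge is discrete of length at most $3R$. ∎

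To measure progress over longer distances we use a logarithmic potential, of the type familiar from [9]. Let $\varepsilon>0$ be a lower bound for the positive coordinates of the vertices of $Q$. By lifting, it serves for every $Q_k$. In the pure case take $\varepsilon=1$. For a vertex $t$ of $Q_k$ put

$$\Phi_k(t)=\sum_{i<k,\ t_i>0}\log(8t_i/\varepsilon).$$

All terms are positive, and the last coordinate $t_k$ is left out.

**LEMMA 3.** *Let $u$ be a vertex of $Q_k$, $k\ge2$. A path of at most $104k^{5/2}$ edges, each discrete of length at most $24k$, leads from $u$ to a vertex $u'$ with one of the following properties.*

*(a) The vertex $u'$ is the lift of a vertex of $Q_{k-1}$, and $\Phi_k(u')\le\Phi_k(u)$.*

*(b) The vertex $u'$ has a neighbor $v$ for which $\delta=\Phi_k(u)-\Phi_k(v)\ge1$. In the pure case the edge $u'v$ has length less than $3k\,2^\delta$.*

*Proof.* Let $S=\{i<k:u_i>0\}$. Let $F$ be the face of $Q_k$ on which $t_i=0$ for all $i<k$ outside $S$, and put

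$$f(t)=\sum_{i\in S}t_i/u_i .$$

The face $F$ is the preimage of a face of $Q_{k-1}$, and $f$ does not involve $t_k$. So $f$ attains its minimum on $F$ at the lift $u^*$ of some vertex of $Q_{k-1}$. Choose a path in $F$ from $u$ to $u^*$ along which $f$ never increases. This path may be long, and we shall replace its initial part.

Call a vertex $t$ of $F$ *near* if $f(t)\le|S|$ and $t_i\ge u_i/8$ for all $i\in S$. The vertex $u$ is near. Let $p$ be a near vertex with the greatest last coordinate. Every near vertex $t$ has its support in that of $p$, and

$$\sum_{p_i>0}t_i/p_i\le8|S|+1\le8k .$$

By Lemma 2, $u$ is joined to every near vertex by a path of the kind required.

If $u^*$ is near, take $u'=u^*$. The inequality of the arithmetic and geometric means gives $\prod_{i\in S}u'_i/u_i\le1$, and (a) holds.

Otherwise let $v$ be the first vertex of the chosen path that is not near, and let $u'$ precede it. For $i\in S$ put $r_i=v_i/u_i$ if $v_i>0$, and $r_i=\varepsilon/(8u_i)$ if $v_i=0$. Then $2^{-\delta}=\prod r_i$. Since $f(v)\le|S|$ and $v$ is not near, $\rho=\min r_i$ is at most $1/8$. Every factor satisfies $r_i\le\exp(v_i/u_i-1)$; when $v_i=0$ this follows from $r_i\le1/8$. Using this for all factors but a smallest one,

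$$2^{-\delta}\le\rho\exp\big(f(v)-|S|+1\big)<3\rho<\tfrac12 . \tag{6}$$

Thus $\delta\ge1$.

In the pure case write $v-u'=az$, where $a$ is the length of the edge and $z\in\Gamma_k\subseteq\mathbb Z^k$. Suppose $a\ge k/\rho$. For $i\in S$, both $v_i$ and $u'_i$ lie between $0$ and $|S|u_i$, so $|z_i|<\rho u_i$. Now $\rho u_i\le u'_i$ and $\rho u_i\le\max(v_i,1/8)$. Since $z_i$ is an integer, it follows that $|z_i|\le\min(u'_i,v_i)$. For the other $i<k$ we have $z_i=0$.

If $z_k\ge0$, then $v+z\in X_k$. If $z_k<0$, then $u'-z\in X_k$. Either way the edge extends beyond one of its ends, which is impossible. So $a<k/\rho$, and (6) gives $a<3k\,2^\delta$. ∎

We turn to the cost of lifting. The count of edges in the next lemma is the familiar one for planar integer hulls. What controls repeated lifting is the weight

$$\omega(a)=\log\max(1,a-2),$$

whose total does not increase at all.

**LEMMA 4.** *A discrete edge of $Q_{k-1}$ of length $a$ lifts to a chain of discrete edges of $Q_k$ whose lengths $a_1,\dots,a_r$ satisfy*

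$$\sum a_i\le a,\qquad r\le2\log(1+a/2),\qquad\sum\omega(a_i)\le\omega(a). \tag{7}$$

*A continuous edge lifts to at most three edges, of which at most one is continuous.*

*Proof.* If $e_k\in W_k$, then $X_k=X_{k-1}\times\mathbb R_+$, and every edge lifts to a copy of itself. Otherwise $\Gamma_k$ meets the last axis in an infinite cyclic group. Let $\eta$ be the coordinate $t_k$, rescaled so that this group is $\mathbb Z$.

Take a discrete edge, parametrized by $0\le\lambda\le a$. The points of $X_k$ above it are the points with $0\le\lambda\le a$ and $\eta\ge0$ in a set

$$\mathcal L=\{(\lambda,\eta):\ \lambda\in\mathbb Z,\ \eta\in\alpha+\beta\lambda+\mathbb Z\},$$

which is a translate of a lattice of determinant 1. Let the chain have vertices $p_i=(\lambda_i,\eta_i)$, where $0=\lambda_0<\dots<\lambda_r=a$. Write $p_i-p_{i-1}=a_i(l_i,h_i)$ with $(l_i,h_i)$ a primitive lattice vector. The $l_i$ are positive integers, and the slopes $h_i/l_i$ increase strictly. Since $\sum a_il_i=a$, the first inequality in (7) holds. For the others we use the following consequence of convexity.

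$(*)$ A point of $\mathcal L$ with $0\le\lambda\le a$ that lies strictly below the line of an edge of the chain has $\eta<0$.

Suppose $h_i\le0$ and $i\ge2$. The point $p_{i-1}-(l_i,h_i)$ has $\eta\ge0$ and lies strictly below the line of the preceding edge. By $(*)$ its $\lambda$ is negative, that is, $l_i>\lambda_{i-1}$. This last inequality holds for $i=1$ also. Hence $\lambda_i+1\ge2(\lambda_{i-1}+1)$ whenever $h_i\le0$.

If exactly $j$ edges have $h_i\le0$, they are the first $j$, and $2^j\le\lambda_j+1$. The same argument from the other end gives $2^{r-j}\le a-\lambda_j+1$. Multiplying, $2^r\le(1+a/2)^2$, which is the second inequality.

For the third, we first show that every edge satisfies

$$(a_i-1)\,l_i\,|h_i|<1 . \tag{8}$$

This is clear if $h_i=0$, and by symmetry we may suppose $h_i<0$. The next parallel line of $\mathcal L$ below the edge is lower by $1/l_i$. It contains a point of $\mathcal L$ with $\lambda_{i-1}\le\lambda\le\lambda_{i-1}+l_i$. The height of that point is at least

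$$\eta_{i-1}-|h_i|-1/l_i=\eta_i+(a_i-1)|h_i|-1/l_i .$$

By $(*)$ the height is negative. Since $\eta_i\ge0$, (8) follows.

Now take two different edges $i,j$ of length at least 3, with $\sigma=l_j/l_i\ge1$. They are not parallel, so by (8),

$$1\le|l_ih_j-l_jh_i|<\frac1{2\sigma}+\frac{\sigma}{a_i-1}.$$

The right side is convex in $\sigma$, and it is at most 1 both at $\sigma=1$ and at $\sigma=a_i-2$. Therefore $l_j>(a_i-2)l_i$.

If no edge has length at least 3, the third inequality is trivial. Otherwise arrange those edges by increasing $l_i$, and let edge $s$ come last. Applying the inequality just proved to consecutive members gives

$$\prod_{a_i\ge3}(a_i-2)\le l_s(a_s-2)\le a-2 .$$

This proves (7).

Finally take a continuous edge, parametrized by $0\le\lambda\le1$. Its direction is the projection of a vector of $W_k$. So the lowest point of $X_k$ above $\lambda$ has height equal to the fractional part of $\alpha+\beta\lambda$, for some $\alpha,\beta$. By symmetry suppose $\beta\ge0$. If $\beta=0$, or if the height never vanishes, the chain is a single edge.

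Otherwise the height increases before its first zero and is linear from its last zero on. The vertices of the chain are then among the two ends and these two zeros, so there are at most three edges. Since $e_k\notin W_k$, only an edge of slope $\beta$ can be continuous. ∎

**COROLLARY.** *A discrete edge of length $a$ in any $Q_k$ lifts to a path of at most $12n\log(2a)$ edges in $Q$. If $a^*\ge1$ bounds the lengths of all discrete edges of all the $Q_k$, then a continuous edge lifts to at most $36n^2\log(2a^*)$ edges in $Q$.*

*Proof.* We show by induction that $j$ liftings of a discrete edge produce at most $3+12j\,\omega(a)$ edges. This is clear for $j=0$. It is also clear for $a\le3$, because the total length never increases. For $a\ge4$ we have $1+a/2\le(a-2)^2$, so the first lifting produces $r\le4\omega(a)$ edges. By induction and (7), the final number is at most

$$3r+12(j-1)\sum\omega(a_i)\le12j\,\omega(a).$$

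This proves the first assertion.

Starting from a continuous edge, at most one edge is continuous at each stage. It gives off at most three discrete edges in each of at most $n-1$ liftings. Apply the first assertion to these. ∎

*Proof of Theorem 1.* We first describe a walk that applies to any system (3). Start at a vertex of $Q_n=Q$ and apply Lemma 3. In case (b), move on to $v$ and apply the lemma again. In case (a), pass to the vertex of the next lower polyhedron whose lift has been reached, and continue there.

From one application to the next the potential does not increase, since passing to a lower polyhedron can only drop a term. It falls by $\delta\ge1$ in each case (b). So if $\Phi$ is its initial value,

$$\sum\delta\le\Phi,\qquad\text{and there are at most }n+\Phi\text{ applications.} \tag{9}$$

The process ends in $Q_1$, which is a half-line and has only one vertex. Lift all the edges traversed to $Q$. The pieces fit together, because the walk in $Q_k$ ends at the lift of the vertex where the walk in $Q_{k-1}$ begins. We obtain a walk in $Q$ from the given vertex to the lift of the vertex of $Q_1$. This endpoint does not depend on the start.

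Now take two distinct vertices of $P''$. By (5), each has at most $\log D$ positive coordinates. Set equal to zero the variables that vanish at both. This gives a face of $P''$, which is the polyhedron of an equation (2) in the same group. We may therefore suppose $n\le2\nu$.

Since $8s\le(1+s)^3$ for $s\ge1$, (5) gives $\Phi\le3\log D$. By (9) there are at most $5\log D$ applications. By Lemma 3 and the Corollary, each contributes at most

$$104n^{5/2}\cdot12n\log(48n)+12n\big(\log(6n)+\delta\big)$$

edges to the lifted walk, the second term occurring only in case (b). Summing and using (9), both vertices are within $O(\nu^{7/2}\log(2\nu)\log D)$ edges of one common vertex. This proves the upper bound.

The lower bound uses the Fibonacci numbers $F_j$, as in Rubin's example [12]. For $k\ge3$ put $p_j=(F_{2j},F_{2k-2j})$, $0\le j\le k$. Since $p_{j+1}=3p_j-p_{j-1}$, every consecutive pair is a basis of one lattice $\Lambda\subset\mathbb Z^2$, of index $D=F_{2k}<3^k$. Take $G=\mathbb Z^2/\Lambda$, let $g_1,g_2$ be the classes of the unit vectors, and let $g_0=-g_1-g_2$. Then $P''+(1,1)$ is the convex hull of the points of $\Lambda$ with both coordinates positive.

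For $1\le j\le k-2$, consider the linear form equal to 1 at $p_j$ and $p_{j+1}$. It has positive coefficients and is integral on $\Lambda$, so it defines a bounded edge of this hull. It equals 2 at $p_{j+2}$, so the boundary turns between one such edge and the next. The graph is thus a path with at least $k-2$ edges. Adding variables with $g_i=0$ does not change the graph. ∎

The same walk serves when some variables are continuous. There is then no finite group to measure the problem by, and we use the size of the data.

**THEOREM 2.** *Let $Q$ be the convex hull of the solutions of a solvable system (3), and let $\Delta_H$ be the greatest absolute value of a subdeterminant of $H$. Then*

$$\operatorname{diam}Q\le Cn^5\log^2(2nq\Delta_H).$$

*In particular, a mixed-integer corner polyhedron with rational data, and with any number of rows, has diameter polynomial in its encoding length.*

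*Proof.* Put $L=\log(2nq\Delta_H)$. A vertex $u$ of $Q$ is also a vertex of the polyhedron $\{t\ge0:Ht=Hu\}$, which lies in $X$ and has an integer right side. By Cramer's rule we may take $\varepsilon=1/\Delta_H$. Since $u_i<q$, the initial potential is $O(nL)$. By (9), the walk uses $O(nL)$ applications of Lemma 3.

Next we bound the lengths of discrete edges. The points of $X_k$ on such an edge lie in $[0,q]^k$ and are distinct modulo $W_k$. Extend them to points of $X\cap[0,q]^n$. These are distinct modulo $W$, so a maximal independent set of rows of $H$ tells them apart. There are at most $n$ such rows, and each takes at most $n\Delta_H+1$ values on $X\cap[0,q]^n$. We may therefore take $a^*=(n\Delta_H+1)^n$, so that $\log(2a^*)=O(nL)$.

By the Corollary, each application contributes $O(n^{7/2}\log(2n))$ lifted edges for the path to $u'$, and $O(n^3L)$ for the edge $u'v$. The whole walk has $O(n^{9/2}L^2)$ edges. ∎

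Last, we return to the full problem (1). Let $P$ be its feasible set and $P_I$ the convex hull of the integer points of $P$. Let $\Delta$ be the greatest absolute value of an $m\times m$ subdeterminant of $A$. Gomory's asymptotic theorem [5], [7] says that the corners determine the vertices of $P_I$ when the basic variables are large. With Theorem 1 it follows that, in this range, integrality changes the diameter by at most a power of $\log 2\Delta$.

**THEOREM 3.** *Suppose that $P$ is nonempty, that $Ax=b$ has an integer solution, and that at every feasible basis each basic variable is at least $2\Delta$. Then*

$$\operatorname{diam}P\le\operatorname{diam}P_I\le C\,(1+\operatorname{diam}P)\log^5(2\Delta).$$

*Proof.* The problem is nondegenerate, so vertices of $P$ correspond to feasible bases and bounded edges to pivots. For a feasible basis $B$, regard its corner polyhedron as lying in the space of $x$, where it contains $P_I$. Let $V_B$ be its set of vertices.

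By (5), a point of $V_B$ has $\sum t_i\le D-1$. The entries of $B^{-1}N$ are at most $\Delta/D$ in absolute value. So the basic coordinates of such a point exceed $\Delta$, and its nonbasic coordinates are less than $\Delta$. It follows that the sets $V_B$ are disjoint and lie in $P_I$. The vertices and bounded edges of each corner are therefore vertices and edges of $P_I$. In particular $P_I$ is nonempty, and so it is a polyhedron with the same recession cone as $P$ [13, Chapter 16].

For any objective $c$, the basis $B$ is optimal for $P$ if and only if $V_B$ contains a point optimal for $P_I$. Indeed, if $B$ is optimal, then $c$ attains its maximum over the corner at a point of $V_B$. Conversely, suppose that a point of $V_B$ is optimal for $P_I$. Increasing any one $t_j$ by $D$ changes each basic coordinate by at most $\Delta$, and gives another integer point of $P$. So no relative cost is positive.

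Choosing $c$ to single out one vertex of $P_I$, we see that every vertex belongs to some $V_B$. Suppose next that an edge of $P_I$ joins $V_B$ to $V_{B'}$, where $B\ne B'$. Choose $c$ to single out that edge. Then $B$ and $B'$ are the only optimal bases, so they are adjacent in $P$.

Conversely, let $B$ and $B'$ be adjacent, with common nonbasic variables $t_1,\dots,t_{n-1}$. Their corners have the same projection $Q_{n-1}$, understood as a point if $n=1$. It is the convex hull of the nonnegative values of these variables that extend to an integer solution of $Ax=b$. Fix a vertex of $Q_{n-1}$. The points of $P_I$ above it form a face of dimension at most one. This face contains the lifts of the vertex in both $V_B$ and $V_{B'}$, so it is an edge joining them.

Thus the graph of $P$ is obtained from that of $P_I$ by contracting each $V_B$ to a point. This gives the first inequality. For the second, follow a shortest path of bases, and use Theorem 1 to cross each $V_B$ on the way. ∎

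For fixed $A$, the condition on the basic variables can fail only if some component of some $B^{-1}b$ lies in $[0,2\Delta)$. Such right sides make up a fraction $O(1/T)$ of the integer vectors in $[-T,T]^m$. Theorem 3 therefore applies to almost all feasible right sides.
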